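# Best Defense Regression: A Two-Thirds Rule in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In a regression duel, an opponent publishes a linear predictor, and an agent responds with the linear predictor that is more accurate on the largest share of the points. We ask how much the opponent can keep when the features follow a standard distribution and the labels are arbitrary. With $n$ coefficients, the center theorem for regression depth guarantees her a share of $1/(n+1)$, which is optimal for general features. We show that for centered Gaussian or elliptical features she can keep $1/3$ in every dimension, and that for $n\ge2$ no nondegenerate feature distribution guarantees more. The guarantee remains exactly $1/3$ under small perturbations of the distribution. We also show that, with high probability, every labeling of $m$ random Gaussian points admits a fit of regression depth at least $m/3-O(n\log m)$. For Gaussian features with an intercept we prove a guarantee of $2/7$. In comparison, least absolute errors guarantees $0.239\ldots$, and least squares guarantees nothing.

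## 1 Introduction

A predictor that serves a market is judged against its competitors. Ben-Porat and Tennenholtz [2] modeled this as a duel, in which an *agent* responds to an *opponent* and is paid the proportion of points on which she is more accurate. They showed how to learn a best linear response. On housing data, their agent took about 64% of the test points from least squares and up to 57% from least absolute errors.

We take the side of the opponent. Consider an appraiser who prices apartments by a linear formula in $n$ features, and who knows that a newcomer will study the formula and respond to it. If the conditional median of the price is linear, she can keep half of the market by publishing it. She has no reason to expect this, however. Every additional feature then gives the newcomer one more direction of attack, and there are datasets on which every formula loses roughly $n/(n+1)$ of the points.

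In those datasets both the features and the labels are chosen adversarially. Agnostic learning usually separates the two, by assuming a standard distribution for the features and nothing about the labels. This suggests three problems:

1. If the features are Gaussian and the labels are arbitrary, how much can the opponent keep? Does her share vanish as $n$ grows?
2. Does the answer survive when the symmetry of the features is only approximate, as in a finite sample?
3. Do the classical regression algorithms achieve it?

**Our contribution.** For centered elliptical features and every $n\ge2$, we show that the worst-case payoff of the agent against a best defense is exactly $2/3$ (Theorem 1). The dimension plays no role, and no nondegenerate feature distribution is better for the opponent. We then show that the value is exactly $2/3$ on a neighborhood of these distributions whose size does not depend on $n$ (Theorem 2). This determines the value for $m$ random points up to $O(n\log m)$ points, even when the labels are chosen after the features are seen (Corollary 1).

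For Gaussian features with an intercept, we place the value between $2/3$ and $5/7$ (Theorem 3), but do not determine it. Finally, we compute the worst cases of least squares and least absolute errors, and find that both are strictly worse than a best defense.

### 1.1 Related work

The duel is that of [2], which builds on dueling algorithms [10]. Against a linear opponent, the payoff of a best response is one minus the *regression depth* of Rousseeuw and Hubert [17] (Lemma 1). Our results are therefore center theorems for regression depth.

For a line in the plane, depth $1/3$ is always attainable [9, 17]. Rousseeuw and Hubert conjectured that $1/(n+1)$ is attainable with $n$ coefficients, and showed that this fraction cannot be improved [17, 18]. The conjecture was proved by Amenta, Bern, Eppstein and Teng [1] and by Mizera [16]. Further topological proofs and Tverberg-type extensions appear in [12, 15, 19]. These results cover arbitrary features, so their guarantees decay with $n$. Statistical work with Gaussian or elliptical features, such as [7, 20], studies a linear model and its contaminations. We assume no model for the labels.

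We know of no published dimension-free bound for arbitrary labels, but two can be extracted from known arguments. The analysis of $\ell_1$ decoding by Dwork, McSherry and Talwar [6] and by Karmalkar and Price [13] yields depth $0.239\ldots$ (see Section 4). The quantitative Borsuk–Ulam argument of Dubins and Schwarz [5], or Katz's computation of the filling radius of the sphere [14], yields $\arccos(-1/n)/(2\pi)$, which decreases to $1/4$. Theorem 1 improves on both for every $n\ge3$.

Our topological step is of the same kind as in [5]. We combine it with the averaging argument behind Johnson's bound for codes [11], and with a restricted-range version of the trigonometric inequality of Goemans and Williamson [8].

In social choice, the 64% majority rule of Caplin and Nalebuff [4] is also dimension-free. It needs a concavity assumption on the distribution of the voters' ideal points. Here the labels, which determine what each point prefers, are unrestricted.

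## 2 Problem formulation

The model is the following.

1. Examples $(x,y)\in\mathbb R^n\times\mathbb R$ are drawn from a distribution $\mathcal D$. The marginal $P$ of $x$ is the *feature distribution*, and we call $\mathcal D$ a *labeling* of $P$.
2. A strategy is a vector $h\in\mathbb R^n$, which predicts $h\cdot x$. An intercept is modeled by a feature that is constantly $1$.
3. The opponent chooses $h$. The agent, who knows $h$ and $\mathcal D$, chooses $g$ and receives
$$\Pi_{\mathcal D}(g,h)=\Pr\big(|g\cdot x-y|<|h\cdot x-y|\big).$$
4. The *exposure* of $h$ is $B_{\mathcal D}(h)=\sup_g\Pi_{\mathcal D}(g,h)$. A *best defense* minimizes the exposure.
5. The *value* of $P$ is $V(P)=\sup_{\mathcal D}\inf_h B_{\mathcal D}(h)$, where $\mathcal D$ ranges over all labelings of $P$.

The value is invariant under invertible linear maps of the features. We call $P$ *nondegenerate* if every hyperplane through the origin has probability zero. We call it *elliptical* if it is an invertible linear image of a rotation-invariant distribution with no atom at the origin. Elliptical distributions are thus centered, and they need not have any moments.

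Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $\sigma$ is the standard Gaussian measure on $\mathbb R^n$. For unit vectors $u,v$ we write
$$a(u,v)=\frac{\arccos(u\cdot v)}{\pi},\qquad d_P(u,v)=P\big((u\cdot x)(v\cdot x)<0\big).$$
If $P$ is rotation-invariant with no atom at the origin, projecting onto a plane containing $u$ and $v$ shows that $d_P=a$. All proofs are given in the appendix.

### 2.1 A sufficient condition for a good defense

As observed in [2, Lemma 3], the agent loses nothing by moving toward a linear opponent. Only the direction of her response therefore matters.

**Lemma 1.** *For every $h$,*
$$B_{\mathcal D}(h)=\sup_{u\in S^{n-1}}\Pr\big((y-h\cdot x)(u\cdot x)>0\big).$$
*That is, $1-B_{\mathcal D}(h)$ is the regression depth of $h$.*

All the directions that do well against $h$ nearly agree with one random sign, the sign of the residual. The next definition isolates this property.

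**Definition 1.** A finite nonempty set $U\subset S^{n-1}$ is *$\delta$-coherent* if there is a random sign $s\in\{\pm1\}$, jointly distributed with $x\sim P$, such that $\Pr(s\,(u\cdot x)\le0)<\delta$ for all $u\in U$. Given such a sign, we write
$$e_u=\mathbb 1\{s\,(u\cdot x)\le 0\},\qquad \rho(u,v)=\Pr(e_u\ne e_v).$$

If every strategy has high exposure, then some coherent set surrounds the origin. This remains true after applying any odd map.

**Lemma 2.** *Let $0<\delta\le1/2$, assume that $P(u\cdot x=0)<\delta$ for all $u\in S^{n-1}$, and let $\psi:S^{n-1}\to S^{n-1}$ be odd. If a labeling $\mathcal D$ of $P$ has $B_{\mathcal D}(h)>1-\delta$ for all $h$, then $0\in\operatorname{conv}\psi(U)$ for some $\delta$-coherent set $U$.*

On the other hand, the members of a coherent set are close to one another, and closer still on average.

**Lemma 3.** *Let $U$ be $\delta$-coherent with $\delta\le1/2$. Then $d_P(u,v)\le\rho(u,v)<2\delta$ for all $u,v\in U$. Moreover, if $u,v$ are drawn independently from any one distribution on $U$, then*
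$$\mathbb E\,\rho(u,v)<2\delta(1-\delta).$$

Together, the two lemmas give a condition that involves only the features.

**Proposition 1.** *Let $\delta$, $P$ and $\psi$ be as in Lemma 2, and suppose that*
$$d_P(u,v)\ \ge\ 2\delta(1-\delta)\big(1-\psi(u)\cdot\psi(v)\big)\qquad\text{whenever } d_P(u,v)<2\delta. \tag{1}$$
*Then every labeling of $P$ admits a strategy with exposure at most $1-\delta$.*

## 3 Best linear defense

We begin with elliptical features, for which we take $\delta=1/3$ and let $\psi$ be the identity. Condition (1) then compares $a$ with $\frac49(1-\cos\pi a)$. The required inequality fails for $a$ slightly above $2/3$, but it holds on the range that (1) asks for.

**Lemma 4.** *The function $(1-\cos t)/t$ is strictly increasing on $(0,2\pi/3]$. Moreover, there is an absolute constant $c>0$ such that*
$$q(a):=a-\tfrac49(1-\cos\pi a)\ \ge\ c\min\{a,\tfrac23-a\}\qquad\text{for } 0\le a\le\tfrac23.$$

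**Theorem 1.** *Let $n\ge2$.*

1. *If $P$ is elliptical, then every labeling of $P$ admits a strategy with exposure at most $2/3$.*
2. *If $P$ is nondegenerate, then it has a labeling under which every strategy has exposure at least $2/3$.*

*In particular, $V(P)=2/3$ for every elliptical $P$.*

The labeling in the second part is the pointwise median of three linear functions.

We turn to features that are only approximately elliptical. One might expect the value to deteriorate in proportion to the error of the approximation. For small relative errors it does not change at all.

**Definition 2.** A *double cone* is a set $Q\cup(-Q)$, where $Q$ is an intersection of three halfspaces through the origin, each open or closed and not necessarily distinct. The distribution $P$ is *$(\eta,\gamma)$-round* if, after an invertible linear map of the features, every double cone $C$ satisfies
$$|P(C)-\sigma(C)|\le\eta\,\sigma(C)+\gamma .$$

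**Theorem 2.** *There is an absolute constant $\eta>0$ such that the following holds for all $n\ge2$ and $0\le\gamma\le\eta$. If $P$ is $(\eta,\gamma)$-round, then every labeling of $P$ admits a strategy with exposure at most $2/3+2\gamma$.*

For example, $V(P)=2/3$ whenever $x/\|x\|$ has a density between $1-\eta$ and $1+\eta$ relative to the uniform distribution on the sphere.

The proof shows that a coherent set surrounding the origin must consist of three small clusters, about $120^\circ$ apart. Spreading out the clusters increases the mean disagreement within them to first order, and decreases the mean disagreement between them only to second order. This contradicts Lemma 3.

Random samples are round with a small $\gamma$. The resulting error is logarithmic in $m$, whereas ordinary uniform convergence would lose about $\sqrt{nm}$ points.

**Corollary 1.** *There is an absolute constant $K$ with the following property. Let $m,n\ge2$ and $\beta\in(0,1)$, and draw $x_1,\dots,x_m$ independently from an elliptical distribution. With probability at least $1-\beta$, for every choice of $y_1,\dots,y_m$ there is a strategy against which no response wins more than*
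$$\tfrac23m+K\big(n\log m+\log\tfrac1\beta\big)$$
*points. Almost surely, there are labels for which every strategy has a response that wins at least $\frac23m-2n$ points.*

In dual form, take $m$ hyperplanes in $\mathbb R^n$ with independent uniform normals, and let an adversary translate each of them. With high probability there is a point from which every ray meets, or is parallel to, at least $m/3-O(n\log m)$ of the hyperplanes.

A good defense can also be learned. The events in Lemma 1 form a class of VC dimension $O(n)$. Hence, with probability at least $1-\beta$, a deepest fit to $O((n+\log\frac1\beta)/\epsilon^2)$ examples has exposure within $\epsilon$ of the optimum.

Lastly, we add an intercept, so that $x=(z,1)$. If $z$ is multivariate Cauchy, then $x$ is a random nonzero multiple of a centered Gaussian vector. Such a factor does not affect $d_P$, so the proof of Theorem 1 gives the value $2/3$ again. If $z$ is Gaussian, then $d_P$ is no longer the spherical metric, and we use a nonlinear map $\psi$.

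**Theorem 3.** *Let $n\ge2$ and $x=(z,1)$, where $z$ is Gaussian in $\mathbb R^{n-1}$ with any mean and any nonsingular covariance. Then every labeling admits a strategy with exposure at most $5/7$. Hence $2/3\le V(P)\le5/7$.*

## 4 Classical regression algorithms

We now compare a best defense with the two opponents tested in [2]: least square errors (LSE) and least absolute errors (LAE). Each minimizes its expected loss under $\mathcal D$, which we assume to be finite. Let
$$p^*=2\Phi(\sqrt{2\ln2})-1\approx0.761 .$$
The number $1-p^*$ is the $\ell_1$ decoding threshold of [6, 13]. For centered features, the second part below is an adaptation of their argument.

**Proposition 2.** *Let the features be centered nonsingular Gaussian, or as in Theorem 3.*

1. *There are labelings under which the exposure of LSE is arbitrarily close to $1$.*
2. *The exposure of LAE is at most $p^*$ under every labeling, and equals $p^*$ under some labeling.*

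**Table 1:** The agent's worst-case payoff for Gaussian features and $n\ge2$.

| Opponent | Centered, no intercept | With an intercept |
|---|---|---|
| LSE | $1$ | $1$ |
| LAE | $p^*\approx0.761$ | $p^*\approx0.761$ |
| Best defense | $2/3$ | between $2/3$ and $5/7\approx0.714$ |

LAE is thus safer than LSE in the worst case, as it was in the experiments of [2]. It is not a best defense in either model.

## 5 Discussion

For elliptical features, the opponent can guarantee as much with $n$ coefficients as with two. The decay of the general bound $1/(n+1)$ therefore requires unfavorable features, and cannot be caused by the labels alone.

Two questions remain. First, we conjecture that the value for Gaussian features with an intercept is $2/3$, and we ask whether the same holds for every log-concave feature distribution with a density. Second, our existence proof uses the Borsuk–Ulam theorem and gives no efficient algorithm when $n$ is part of the input. LAE is a linear program and achieves exposure $0.761$. Can exposure $2/3+\epsilon$ be achieved for Gaussian features in time polynomial in $n$?

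# Appendix

## A Omitted proofs from Section 2

**Proof of Lemma 1.** The response $g=h$ wins nothing. Otherwise write $g=h+tu$ with $t>0$ and $u\in S^{n-1}$, and let $r=y-h\cdot x$. The agent wins exactly when $2r(u\cdot x)>t(u\cdot x)^2$. As $t\downarrow0$, these events increase to $\{r(u\cdot x)>0\}$. ∎

**Proof of Lemma 2.** For $w=(b,h)\in S^n\subset\mathbb R\times\mathbb R^n$, let $r_w=by-h\cdot x$. For $u\in S^{n-1}$, let
$$O_u=\{w\in S^n:\ \Pr(r_w\,(u\cdot x)>0)>1-\delta\}.$$
Each $O_u$ is open by Fatou's lemma, and $O_{-u}=-O_u$. Since $\delta\le1/2$, the sets $O_u$ and $O_{-u}$ are disjoint, so $O_u\ne S^n$.

These sets cover $S^n$. If $b>0$, apply Lemma 1 to the strategy $h/b$. The case $b<0$ follows by symmetry. If $b=0$, then $w\in O_{-h}$, because $P(h\cdot x=0)<\delta$.

Choose a finite subcover, indexed by a set $F$ with $F=-F$, and define
$$f(w)=\sum_{u\in F}\operatorname{dist}(w,S^n\setminus O_u)\,\psi(u).$$
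The map $f:S^n\to\mathbb R^n$ is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some $w$. The set $U=\{u\in F:w\in O_u\}$ is nonempty and consists of the indices with positive coefficients, so $0\in\operatorname{conv}\psi(U)$. It is $\delta$-coherent with $s=\operatorname{sign}r_w$, where $\operatorname{sign}0=1$. ∎

**Proof of Lemma 3.** If $(u\cdot x)(v\cdot x)<0$, then exactly one of $e_u,e_v$ equals $1$. Hence $d_P(u,v)\le\rho(u,v)\le\mathbb Ee_u+\mathbb Ee_v<2\delta$.

Given a distribution $\mu$ on $U$, consider the random variable $p=\sum_u\mu(u)e_u$. It satisfies $\mathbb Ep<\delta\le1/2$. By Jensen's inequality,
$$\sum_{u,v}\mu(u)\mu(v)\rho(u,v)=\mathbb E\,[2p(1-p)]\le2\,\mathbb Ep\,(1-\mathbb Ep)<2\delta(1-\delta).\qquad∎$$

**Proof of Proposition 1.** Suppose that some labeling admits no such strategy. Lemma 2 gives a $\delta$-coherent set $U$ and a distribution $\lambda$ on $U$ with $\mathbb E_\lambda\psi(u)=0$. By Lemma 3, inequality (1) applies to every pair in $U$. For independent $u,v\sim\lambda$ we obtain
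$$\mathbb E\rho(u,v)\ge\mathbb E\,d_P(u,v)\ge2\delta(1-\delta)\big(1-\|\mathbb E_\lambda\psi\|^2\big)=2\delta(1-\delta),$$
which contradicts Lemma 3. ∎

## B Omitted proofs from Section 3

**Proof of Lemma 4.** The derivative of $(1-\cos t)/t$ has the sign of $k(t)=t\sin t-1+\cos t$. We have $k(0)=0$ and $k'(t)=t\cos t$, so $k$ increases up to $\pi/2$ and then decreases on $[\pi/2,2\pi/3]$. Since $k(2\pi/3)=\pi/\sqrt3-3/2>0$, it is positive on $(0,2\pi/3]$.

Consequently, $(1-\cos\pi a)/a$ is strictly increasing on $(0,2/3]$, and it equals $9/4$ at $a=2/3$. So $q$ is positive on $(0,2/3)$ and vanishes at both ends. Also $q'(0)=1$ and $q'(2/3)=1-2\sqrt3\pi/9<0$. The ratio $q(a)/\min\{a,\frac23-a\}$ therefore extends to a positive continuous function on $[0,2/3]$, and we let $c$ be its minimum. ∎

**Proof of Theorem 1.** For the first part, we may assume that $P$ is rotation-invariant. It is then nondegenerate, and $d_P=a$. With $\delta=1/3$ and $\psi$ the identity, condition (1) says that $q\ge0$ on $[0,2/3)$. The claim follows from Lemma 4 and Proposition 1.

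For the second part, write $x^{(1)},x^{(2)}$ for the first two features. By nondegeneracy, $x^{(2)}/x^{(1)}$ is almost surely defined and has no atoms. Choose $b_1<b_2$ that split its distribution into three equal parts, and put $\xi=(x^{(2)}/x^{(1)}-b_1)/(b_2-b_1)$. Define three linear predictors by
$$g_1\cdot x=0,\qquad g_2\cdot x=\xi x^{(1)}=\frac{x^{(2)}-b_1x^{(1)}}{b_2-b_1},\qquad g_3\cdot x=x^{(1)},$$
and let $y$ be the median of their predictions. The predictions are almost surely distinct. The median is given by $g_1$, $g_2$ or $g_3$ according as $\xi<0$, $0<\xi<1$ or $\xi>1$, and each case has probability $1/3$.

Suppose that $h\notin\{g_1,g_2,g_3\}$. The three numbers $(g_j-h)\cdot x$ are almost surely nonzero, and their median is $y-h\cdot x$. At least two of them share the sign of the median. So some $j$ satisfies $\Pr\big((y-h\cdot x)((g_j-h)\cdot x)>0\big)\ge2/3$.

Suppose instead that $h=g_i$, and take any $j\ne i$. With probability $2/3$, the prediction $g_i\cdot x$ is the strict minimum or maximum of the three. In that event $y-h\cdot x$ and $(g_j-h)\cdot x$ are nonzero and have the same sign.

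In both cases Lemma 1 gives $B_{\mathcal D}(h)\ge2/3$. ∎

**Proof of Theorem 2.** All implied constants are absolute, and $\eta$ is a sufficiently small absolute constant. We work in the coordinates of Definition 2, and set $\delta=1/3-2\gamma$. A hyperplane through the origin is a double cone of Gaussian measure zero, so its probability is at most $\gamma<\delta$.

Suppose that the theorem fails. Lemma 2, with $\psi$ the identity, gives a $\delta$-coherent set $U$ and a distribution $\lambda$ on $U$ with mean zero. The set $\{(u\cdot x)(v\cdot x)<0\}$ is a double cone of Gaussian measure $a(u,v)$. By roundness and Lemma 3, all $u,v\in U$ satisfy
$$\rho(u,v)\ge a(u,v)-2\eta,\qquad \rho(u,v)\ge\tfrac12a(u,v)-\gamma,\qquad a(u,v)\le\tfrac23+2\eta. \tag{2}$$
Among three bits, either no pair or exactly two pairs differ. So any $v_1,v_2,v_3\in U$ satisfy
$$\sum_{i<j}\rho(v_i,v_j)=2-2\Pr(e_{v_1}=e_{v_2}=e_{v_3}). \tag{3}$$
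Let $\tau(a)$ be the distance from $a$ to $\{0,2/3\}$. Since $q$ is Lipschitz and $q(2/3)=0$, Lemma 4 gives
$$\tau(a)\le q(a)/c+O(\eta)\qquad\text{for }0\le a\le\tfrac23+2\eta. \tag{4}$$

*Step 1: $U$ contains a nearly equilateral triple.* For independent $u,v\sim\lambda$ we have $\mathbb E\,u\cdot v=0$. By (2) and Lemma 3,
$$\mathbb E\,q(a(u,v))=\mathbb E\,a(u,v)-\tfrac49\le2\eta .$$
Hence $\mathbb E\,\tau(a(u,v))=O(\eta)$ by (4).

Fix $u\in U$ and let $\omega=\lambda\{v:a(u,v)\le1/6\}$. By (2),
$$0=\mathbb E_{v\sim\lambda}\,u\cdot v\ge\omega\tfrac{\sqrt3}{2}-(1-\omega)\big(\tfrac12+2\pi\eta\big),$$
so $\omega\le2/5$. Three independent draws from $\lambda$ are therefore pairwise more than $1/6$ apart in the metric $a$ with probability at least $\frac35\cdot\frac15$. Conditioned on this event, the sum of $\tau$ over the three pairs still has expectation $O(\eta)$. Thus there are $v_1,v_2,v_3\in U$ with
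$$a(v_i,v_j)=\tfrac23+O(\eta)\ \text{ for } i\neq j,\qquad\text{and hence}\qquad\|v_1+v_2+v_3\|=O(\sqrt\eta). \tag{5}$$

*Step 2: $U$ consists of three small clusters.* Let $N=e_{v_1}+e_{v_2}+e_{v_3}$. By (2), (3) and (5), $\Pr(N=0)=O(\eta)$. For any $u\in U$,
$$\sum_i\rho(u,v_i)=\mathbb EN+\mathbb Ee_u+2\,\mathbb E[e_u(1-N)]\le4\delta+2\Pr(N=0)\le\tfrac43+O(\eta).$$
By (2), also $\sum_ia(u,v_i)\le\frac43+O(\eta)$. Therefore
$$\sum_iq(a(u,v_i))=\sum_ia(u,v_i)-\tfrac43+\tfrac49\,u\cdot(v_1+v_2+v_3)\le O(\sqrt\eta).$$
By (4), each $a(u,v_i)$ is within $O(\sqrt\eta)$ of $0$ or of $2/3$. They cannot all be near $2/3$, since their sum is at most $\frac43+O(\eta)$.

So, for some $\epsilon=O(\sqrt\eta)$, the set $U$ is partitioned into the three sets $U_i=\{u\in U:\|u-v_i\|\le\epsilon\}$. Let $\Lambda_i=\lambda(U_i)$. Since $\lambda$ has mean zero, $\|\sum_j\Lambda_jv_j\|\le\epsilon$. Taking the inner product with $v_i$ gives $\Lambda_i-\frac12(1-\Lambda_i)=O(\sqrt\eta)$. In particular, $\Lambda_i\ge1/4$.

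*Step 3: disagreement between the clusters.* For $i=1,2,3$, draw $u_i$ and $u_i'$ from $\lambda$ conditioned on $U_i$, all independently. Put
$$T=\sum_i\mathbb E\,a(u_i,u_i'),\qquad \zeta=\sum_i\Lambda_iu_i .$$
We have $\mathbb E\zeta=0$ and $\|u_i-u_i'\|^2\le2\epsilon\cdot\pi a(u_i,u_i')$. Hence
$$\mathbb E\|\zeta\|^2=\tfrac12\sum_i\Lambda_i^2\,\mathbb E\|u_i-u_i'\|^2\le\pi\epsilon T. \tag{6}$$

Fix $u_1,u_2,u_3$, and let $C$ be the double cone on which the three numbers $u_i\cdot x$ are all nonnegative or all nonpositive. We claim that
$$\sigma(C)\le256\,\|\zeta\|^2. \tag{7}$$
This is trivial if $\|\zeta\|>1/16$, so assume otherwise. Write $x=x'+x''$, where $x'$ is the orthogonal projection onto the plane spanned by $u_1,u_2$. Since $|u_1\cdot u_2|\le3/4$, every $x\in C$ satisfies
$$|\zeta\cdot x|\ge\tfrac14\big(|u_1\cdot x|+|u_2\cdot x|\big)\ge\tfrac14\sqrt{1-|u_1\cdot u_2|}\;\|x'\|\ge\tfrac18\|x'\|.$$
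Also $|\zeta\cdot x|\le\frac1{16}\|x'\|+|\zeta\cdot x''|$, so $\|x'\|\le16|\zeta\cdot x''|$ on $C$. Under $\sigma$, the vector $x'$ is a standard planar Gaussian independent of $x''$, and $\sigma(\|x'\|\le t)\le t^2/2$. This gives $\sigma(C)\le128\|\zeta\|^2$, and proves (7).

If $e_{u_1}=e_{u_2}=e_{u_3}$, then $x\in C$. Roundness gives $P(C)\le2\sigma(C)+\gamma$. By (3), (6) and (7),
$$\sum_{i<j}\mathbb E\,\rho(u_i,u_j)\ge2-1024\pi\epsilon T-2\gamma. \tag{8}$$

*Step 4: reweighting.* Let $\mu$ give mass $1/3$ to each $U_i$, distributed within it in proportion to $\lambda$. By (2), $\sum_i\mathbb E\rho(u_i,u_i')\ge T/2-3\gamma$. Combining this with (8), independent $u,v\sim\mu$ satisfy
$$\mathbb E\,\rho(u,v)\ge\tfrac19\Big(\tfrac T2-3\gamma+4-2048\pi\epsilon T-4\gamma\Big)\ge\tfrac49-\tfrac79\gamma,$$
provided that $2048\pi\epsilon\le1/2$. However, Lemma 3 gives $\mathbb E\rho(u,v)<2\delta(1-\delta)\le\frac49-\frac43\gamma$, a contradiction. ∎

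**Proof of Corollary 1.** We may assume that the distribution is rotation-invariant, so that it agrees with $\sigma$ on double cones. Let $P_m$ be the empirical distribution.

We use the relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1]. They state that if a class of sets has at most $M$ traces on any $2m$ points, then with probability at least $1-\beta$ every set $C$ in the class satisfies
$$|P_m(C)-P(C)|\le\sqrt{\kappa\max\{P_m(C),P(C)\}},\qquad\text{where }\kappa=\tfrac4m\big(\ln M+\ln\tfrac8\beta\big).$$
A double cone is a fixed Boolean combination of six halfspaces through the origin. Sauer's lemma gives $M\le(2(2m+1)^n)^6$, so $m\kappa=O(n\log m+\log\frac1\beta)$.

Writing $\Delta=|P_m(C)-\sigma(C)|$, we obtain
$$\Delta\le\sqrt{\kappa(\sigma(C)+\Delta)}\le\tfrac\eta2(\sigma(C)+\Delta)+\tfrac\kappa{2\eta},$$
and so $\Delta\le\eta\sigma(C)+\kappa/\eta$. Thus $P_m$ is $(\eta,\kappa/\eta)$-round. If $\kappa\le\eta^2$, Theorem 2 gives the upper bound for all labels at once. If $\kappa>\eta^2$, the stated bound exceeds $m$ once $K$ is large enough.

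For the lower bound we may assume that $m\ge3$. Almost surely, the ratios of the first two features are distinct, and no hyperplane through the origin contains $n$ of the points. Use the labeling from the proof of Theorem 1, with $b_1,b_2$ strictly separating the ratios into three groups whose sizes are within one of $m/3$. If $h$ is one of the $g_j$, that proof gives a response winning at least $\frac23m-1$ points. Otherwise, discard the fewer than $3n$ points at which some $(g_j-h)\cdot x$ vanishes. The same proof then gives a response winning at least $\frac23(m-3n)$ points. ∎

The proof of Theorem 3 uses two scalar inequalities. Let $L=1.103$.

**Claim 1.** *For all real $t$ and $\alpha$,*
$$\sin(\pi\Phi(t))\le e^{-t^2/2}\qquad\text{and}\qquad\sqrt{\alpha^2+2/\pi}\le L\,\mathbb E|\alpha+Z|.$$

*Proof.* By symmetry, assume that $t,\alpha\ge0$. The function $H(t)=\arcsin(e^{-t^2/2})-\pi(1-\Phi(t))$ vanishes at $0$ and at infinity, and
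$$H'(t)=e^{-t^2/2}\Big(\sqrt{\pi/2}-\frac{t}{\sqrt{1-e^{-t^2}}}\Big).$$
The last fraction increases from $1$ to infinity, so $H'$ is first positive and then negative. Hence $H\ge0$, which gives the first inequality.

For the second, let $G=2\Phi-1$ and $F(\alpha)=\mathbb E|\alpha+Z|=\alpha G(\alpha)+2\varphi(\alpha)$, so that $F'=G$. The function $R=F^2/(\alpha^2+2/\pi)$ equals $1$ at $0$ and tends to $1$ at infinity. It suffices to show that $R\ge L^{-2}$ at every critical point $\alpha>0$.

At such a point $G\cdot(\alpha^2+2/\pi)=\alpha F$, which simplifies to $G=\pi\alpha\varphi$. Therefore
$$R=FG/\alpha=G(\alpha)^2+e^{-\alpha^2}.$$
The function
$$\frac{G(\alpha)}{2\alpha\varphi(\alpha)}=\int_0^1e^{\alpha^2(1-s^2)/2}\,ds$$
is increasing. It equals $1.5701\ldots<\pi/2$ at $1.14$, and $1.583\ldots>\pi/2$ at $1.15$. So the critical point lies in $(1.14,1.15)$, where
$$R\ge G(1.14)^2+e^{-1.15^2}>0.556+0.266>L^{-2}.\qquad∎$$

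**Proof of Theorem 3.** The distribution is nondegenerate, so the lower bound follows from Theorem 1. For the upper bound, a linear map of $(z,1)$ makes $z$ standard Gaussian.

Let $u\in\mathbb R^n\setminus\{0\}$. If $u\cdot x$ is not constant, write $u\cdot x=r(\theta\cdot z+t)$ with $r>0$ and $\|\theta\|=1$, and set
$$\psi(u)=\big(\sin(\pi\Phi(t))\,\theta,\ -\cos(\pi\Phi(t))\big)\in S^{n-1}.$$
If $u\cdot x$ is a constant, set $\psi(u)=(0,\pm1)$ according to its sign. The map $\psi$ is continuous and odd. We claim that all unit vectors $u,v$ satisfy
$$a(\psi(u),\psi(v))\le L\,d_P(u,v). \tag{9}$$

Adding an unused Gaussian feature changes neither side, so assume that $n\ge3$. Both sides are continuous in $(u,v)$, so assume that the $z$-parts of $u$ and $v$ are linearly independent. For $\nu\in[0,1]$, let $u_\nu=(1-\nu)u+\nu v$. Its parameters $r,\theta,t$ are smooth in $\nu$, and we denote their derivatives by primes.

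The pair $X_0=u\cdot x$, $X_1=(v-u)\cdot x$ is a nonsingular Gaussian pair, and $u_\nu\cdot x=X_0+\nu X_1$. We have $(u\cdot x)(v\cdot x)<0$ exactly when $-X_0/X_1\in(0,1)$. By the formula for the density of a ratio, the density of $-X_0/X_1$ at $\nu$ equals the density of $u_\nu\cdot x$ at zero times $\mathbb E[\,|X_1|\mid u_\nu\cdot x=0]$.

The first factor is $\varphi(t)/r$. On the event $u_\nu\cdot x=0$ we have $X_1=r(\theta'\cdot z+t')$. Since $\theta'\perp\theta$, the variable $\theta'\cdot z$ is independent of $\theta\cdot z$. Hence
$$d_P(u,v)=\int_0^1\varphi(t)\,\mathbb E\big|t'+\|\theta'\|Z\big|\,d\nu .$$
By Claim 1 and homogeneity, the curve $\psi(u_\nu)$ has speed
$$\sqrt{\pi^2\varphi(t)^2t'^2+\sin^2(\pi\Phi(t))\|\theta'\|^2}\ \le\ \pi\varphi(t)\sqrt{t'^2+\tfrac2\pi\|\theta'\|^2}\ \le\ L\pi\,\varphi(t)\,\mathbb E\big|t'+\|\theta'\|Z\big| .$$
Its length is at least $\pi\,a(\psi(u),\psi(v))$, so integrating proves (9).

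Now take $\delta=2/7$, and suppose that $d=d_P(u,v)<4/7$. The angle $A=4L\pi/7$ is less than $2\pi/3$, and $\cos A=-0.397\ldots>-2/5$. By (9) and Lemma 4,
$$1-\psi(u)\cdot\psi(v)\le1-\cos(L\pi d)\le\frac{7d}{4}(1-\cos A)\le\frac{49}{20}\,d .$$
Since $2\delta(1-\delta)=20/49$, condition (1) holds, and Proposition 1 completes the proof. ∎

## C Omitted proofs from Section 4

**Proof of Proposition 2.** Both estimators are equivariant under invertible linear maps of the features, so assume that the Gaussian features are standard. Let $X$ denote the first of them.

*Least squares.* Given $t>0$, let $y=X$ if $|X|\le t$ and $y=-MX$ otherwise, where $M>0$ is chosen so that $\mathbb E[yX]=0$. By independence and symmetry, $\mathbb E[yx]=0$. So LSE outputs $h=0$. By Lemma 1 its exposure is at least $\Pr(|X|\le t)$, which tends to $1$ as $t\to\infty$.

*Least absolute errors, upper bound.* Put $t_0=\sqrt{2\ln2}$. Then
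$$\Pr(|Z|\le t_0)=p^*,\qquad \mathbb E\big[|Z|\,\mathbb 1\{|Z|>t_0\}\big]=\tfrac12\mathbb E|Z|. \tag{10}$$
Let $h$ be an LAE fit, and fix $u\in S^{n-1}$. Write $W=u\cdot x$ and $E=\{(y-h\cdot x)W\le0\}$. By Lemma 1, we must show that $\Pr(E)\ge1-p^*$.

The right derivative of $\mathbb E|y-h\cdot x-tW|$ at $t=0$ is $\mathbb E[|W|\mathbb 1_E]-\mathbb E[|W|\mathbb 1_{E^c}]$, and it is nonnegative. Thus
$$\mathbb E[|W|\mathbb 1_E]\ge\tfrac12\mathbb E|W|. \tag{11}$$
If $W$ is constant, this gives $\Pr(E)\ge1/2$. Otherwise rescale $W$ to have the law of $\alpha+Z$, and choose $b\ge1$ with $b\,\mathbb E|Z|=\mathbb E|W|$.

Let $k(w)=\max\{w-bt_0,0\}$. We claim that $\mathbb E\,k(|W|)\le\mathbb E\,k(b|Z|)$. This is an equality if $\alpha=0$, so assume that $\alpha\neq0$, in which case $b>1$. Let $f_1$ and $f_2$ be the densities of $|W|$ and $b|Z|$. Up to an additive constant,
$$\ln\frac{f_1(w)}{f_2(w)}=\ln\cosh(\alpha w)-\tfrac12(1-b^{-2})w^2 .$$
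This is a concave function of $w^2$ that tends to $-\infty$. So $\{f_1\ge f_2\}$ is a bounded interval, and it has positive length because both functions are densities.

Let $\ell$ be the affine function that agrees with $k$ at the ends of this interval. Since $k$ is convex, $(k-\ell)(f_1-f_2)\le0$ on $[0,\infty)$. Since the two densities have equal mass and mean, $\int\ell\,(f_1-f_2)=0$. The claim follows.

By (11), the claim and (10),
$$\tfrac12\mathbb E|W|\le bt_0\Pr(E)+\mathbb E\,k(|W|)\le bt_0\Pr(E)+\tfrac12\mathbb E|W|-bt_0(1-p^*).$$
Hence $\Pr(E)\ge1-p^*$.

*Least absolute errors, tightness.* Let $\xi$ be uniform on $(0,1)$ and independent of $x$. Set $y=\xi X$ if $|X|\le t_0$ and $y=-\xi X$ otherwise, and let $s=\operatorname{sign}y$. By (10), independence and symmetry, $\mathbb E[sx]=0$. Therefore
$$\mathbb E|y-h\cdot x|-\mathbb E|y|=2\,\mathbb E\max\{s\,(h\cdot x)-\xi|X|,\,0\}.$$
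For $h\ne0$, the variable $s\,(h\cdot x)$ has mean zero and is almost surely nonzero, so it is positive with positive probability. It is a function of $x$, and $\xi$ is independent of $x$ and takes arbitrarily small values. The right-hand side is therefore positive, and $h=0$ is the unique LAE fit. Its exposure is at least $\Pr(yX>0)=p^*$. ∎
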